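# Nearly Lossless Graph Projections for Non-submodular Cuts in Lattice Hypergraphs with Bounded Penalty Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-submodular hypergraph $s$-$t$ cut problem can be approximated by raising its penalties until they are submodular. For cardinality-based penalties, Adriaens et al. determined the best such projection and the factor $\rho$ that it loses. We ask how much must be lost when each hyperedge may be projected in its own way. We show that the loss can be made arbitrarily small for lattice hypergraphs of fixed dimension, with hyperedges of bounded diameter and symmetric penalties in a fixed range $[1,K]$. In linear time, every hyperedge can be replaced by a weighted path on its own nodes so that no cut becomes cheaper, while every cut can be moved a bounded distance to one that costs at most $1+\varepsilon$ times as much as the original did. Terminal sets are respected if they are unions of sufficiently large cubes. As a consequence, one maximum flow gives a $(1+\varepsilon)$-approximate minimum cut between opposite faces of a lattice cube. In three dimensions this problem is NP-hard for every positive non-submodular splitting vector. For 4-node hyperedges, the full loss $\rho$ returns if terminal sets may be thin. Assuming the Unique Games Conjecture, it also returns for efficient algorithms in three dimensions if $K$ is unbounded.

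## 1 Introduction

A cut can divide a hyperedge in many ways, and a *splitting function* assigns a penalty to each of them. In image segmentation, for example, a hyperedge may be a small patch of pixels or voxels, whose penalties distinguish a flat piece of boundary from a corner. Veldt et al. (2022) showed that a cardinality-based splitting function can be modeled by a graph exactly when it is submodular. For general splitting functions, even submodularity is not enough (Živný et al. 2009).

Adriaens et al. (2024) studied the non-submodular cardinality-based case. They proved that the minimum $s$-$t$ cut problem is NP-hard there, apart from one degenerate family. They also showed that the best submodular substitute for a splitting vector $\mathbf w$ is its concave envelope, which loses a factor $\rho(\mathbf w)>1$. For weighted 4-uniform hypergraphs, they proved that improving on this factor is hard under the Unique Games Conjecture, a proof of which has since been announced (OpenAI 2026).

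The envelope treats all hyperedges alike, and it treats all nodes within a hyperedge alike. A projection that examines the surrounding hypergraph could instead be exact on the splits that good cuts use, and overcharge only the others. The hardness result shows that this does not help in general. Its instances, however, have none of the geometry of an image. How much must a projection lose when the hypergraph lives on a lattice?

**The present work: projecting hyperedges to paths.** We prove that almost nothing must be lost, provided that the dimension, the diameter of hyperedges, and the ratio between penalties are bounded. The splitting functions must be symmetric, but they need not be cardinality-based or equal to one another. Our projection is an undirected graph with no auxiliary nodes, in which each hyperedge becomes a path. A single such graph serves all cuts, once each cut is allowed to move a bounded distance (Theorem 1).

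For terminal sets that are unions of large cubes, or opposite faces of the lattice, this improves the approximation factor from $\rho(\mathbf w)$ to $1+\varepsilon$. The algorithm still uses only one graph cut computation, although its dependence on $\varepsilon$ is far too large for practical use. We also show that exact solution remains NP-hard, and that the assumptions on terminals and penalties cannot be dropped.

The difficulty is that our path is guaranteed to be exact on only one split of its hyperedge, whereas different cuts need different splits. We show that any bounded collection of cuts has a scale at which, almost everywhere, the cuts that are present run alongside each other. Where they do, all of them can follow the cheapest one.

**Related work.** The layering method of Baker (1994) gives approximation schemes for many problems on sparse graphs. Its extension to minimization of valued constraints (Mezei et al. 2021) requires that solutions can be blended locally without turning a zero cost into a positive one. This fails for the all-$s$ and all-$t$ assignments of a cut problem. Submodular upper bounds that are exact at one current solution are a familiar heuristic tool (Narasimhan and Bilmes 2005).

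The closest structural results concern continuum limits. Under suitable coercivity assumptions, lattice spin energies converge to surface integrals even when some interactions are not ferromagnetic (Alicandro and Gelli 2016; see also Ambrosio and Braides 1990). These compactness theorems suggest our result, but they do not construct a graph for a given finite instance. From that literature we borrow rounding by local majority (see Braides and Solci 2020) and De Giorgi's method of choosing a seam by averaging. Summing irregularities along lines over all scales, as we do in Lemma 2, is an idea used by Cheeger et al. (2011).

## 2 Technical Preliminaries

### 2.1 Splitting functions and the concave envelope

Each hyperedge $e$ of a hypergraph $\mathcal H=(V,\mathcal E)$ has a splitting function $\mathbf w_e:2^e\to\mathbb Q_{\ge0}$ with $\mathbf w_e(\emptyset)=0$ and $\mathbf w_e(A)=\mathbf w_e(e\setminus A)$. For $S,Y\subseteq V$, let
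$$\mathrm{cut}_{\mathcal H}(S;Y)=\sum_{e\subseteq Y}\mathbf w_e(S\cap e),\qquad \mathrm{cut}_{\mathcal H}(S)=\mathrm{cut}_{\mathcal H}(S;V).$$
The source and sink are given as disjoint, possibly empty, *terminal sets* $S_0$ and $T_0$. A set $A\subseteq Y$ is *feasible in $Y$* if it contains $S_0\cap Y$ and avoids $T_0$. The minimum $s$-$t$ cut problem asks for the cheapest set that is feasible in $V$.

A cardinality-based function on $r$ nodes has the form $\mathbf w_e(A)=w_{|A|}$, where $w_0=0$ and $w_i=w_{r-i}$. We call the vector $\mathbf w$ *positive* if $w_1,\dots,w_{r-1}>0$. It fails to be submodular exactly when
$$w_{i-1}+w_{i+1}>2w_i\quad\text{for some }1\le i\le r-1.\tag{1}$$
If $\bar{\mathbf w}$ is the least concave sequence above $\mathbf w$, then $\rho(\mathbf w)=\max_{0<i<r}\bar w_i/w_i$. For $r=4$ and $w_1=1$, this is $\max\{1,\,w_2/2,\,1/w_2\}$.

### 2.2 Lattice hypergraphs

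Fix integers $d\ge2$, $R\ge1$ and $K\ge1$. A *box* is a product of $d$ integer intervals. Distances are measured in the $\ell_\infty$ norm unless stated otherwise. Two lattice points are *adjacent* if they differ by one in a single coordinate.

We call $\mathcal H$ a *lattice hypergraph* if $V$ is a box and the following hold:

- The hyperedges are distinct sets of at least two nodes, each of diameter at most $R$.
- Every two adjacent nodes lie in a common hyperedge.
- $1\le\mathbf w_e(A)\le K$ whenever $\emptyset\ne A\ne e$.

For example, the unit squares of a grid form a 4-uniform lattice hypergraph after scaling, for any fixed $w_2>0$ and any scalar weights of bounded ratio. A set is *$L$-solid* if it is a union of cubes of side $L$ contained in $V$. The empty set is $L$-solid.

Let $n=|V|$. Constants in $O(\cdot)$ depend only on $d,R,K$, and a subscript indicates any further dependence. Every node lies in at most $\kappa=2^{(2R+1)^d}$ hyperedges.

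Let $\mathrm{per}(A;Y)$ count the adjacent pairs in $Y$ that $A$ separates. If $Y\subseteq V$ is a box with sides at most $b$, then
$$\mathrm{cut}_{\mathcal H}(A;Y)=O(\mathrm{per}(A;Y)),\qquad \mathrm{per}(A;Y)=O\big(\mathrm{cut}_{\mathcal H}(A;Y)+b^{d-1}\big).\tag{2}$$
The first bound holds because a cut hyperedge has a separated pair in its bounding box. The second holds because a separated pair lies in a cut hyperedge, which is contained in $Y$ unless the pair is within distance $R$ of $V\setminus Y$. In particular, $\mathrm{per}(A;V)=O(\mathrm{cut}_{\mathcal H}(A))$.

We also use the standard isoperimetric inequality
$$\min\{|A\cap Y|,\,|Y\setminus A|\}\le 2b\cdot\mathrm{per}(A;Y).\tag{3}$$
To prove it, join each ordered pair of nodes by the path that corrects their coordinates in order. At most $b|Y|$ of these paths use any one adjacent pair, so $|A\cap Y|\,|Y\setminus A|\le b|Y|\,\mathrm{per}(A;Y)$.

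### 2.3 Path projections

For each hyperedge $e$, choose a *favored split* $\{P_e,e\setminus P_e\}$ into two nonempty parts. Replace $e$ by a path that visits first the nodes of $P_e$ and then the other nodes. The edge between the two parts has weight $\mathbf w_e(P_e)$, and all other edges have weight $K$. The union $G$ of these paths, with parallel edges kept, is a *path projection* of $\mathcal H$.

Let $\hat{\mathbf w}_e$ be the cut function of the path. It equals $\mathbf w_e$ on the favored split and on the trivial split. Any other split cuts an edge of weight $K$. Hence
$$\mathbf w_e\le\hat{\mathbf w}_e\le\hat K:=K(R+1)^d.\tag{4}$$
We write $\mathrm{cut}_G(S;Y)=\sum_{e\subseteq Y}\hat{\mathbf w}_e(S\cap e)$, so that $\mathrm{cut}_G(S)=\mathrm{cut}_G(S;V)$ is the usual cut function of $G$.

## 3 Nearly Lossless Path Projections

We now show that the favored splits can be chosen to suit all cuts at once.

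**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is an integer $L=L(\varepsilon,d,R,K)$ with the following property. Let $\mathcal H$ be a lattice hypergraph whose box has all sides at least $L$, and let $S_0$ and $T_0$ be $L$-solid. With $O_\varepsilon(n)$ arithmetic operations, one can construct a path projection $G$ such that:*

*(a) $\mathrm{cut}_{\mathcal H}(S)\le\mathrm{cut}_G(S)$ for every $S\subseteq V$.*

*(b) For every feasible $S$ there is a feasible $S'$ with*
$$\mathrm{cut}_G(S')\le(1+\varepsilon)\,\mathrm{cut}_{\mathcal H}(S),$$
*where every node of $S\triangle S'$ is within distance $L$ of both $S$ and $V\setminus S$.*

Part (a) follows from (4). For part (b), we build a library of optimal local cuts and adjust them until they agree on how to split almost every hyperedge. These splits define $G$. We then assemble $S'$ from pieces of the library.

### 3.1 Most cubes contain essentially two colors

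Let $\mathcal Q_\ell$ be the standard partition of $\mathbb Z^d$ into cubes of side $\ell$. For $Q\in\mathcal Q_\ell$, let $5Q$ and $7Q$ be the concentric cubes of sides $5\ell$ and $7\ell$. Given a coloring, let $\tau(X)$ be the number of points of $X$ that do not have one of the two most frequent colors in $X$.

**Lemma 2.** *Color $\mathbb Z^d$ with finitely many colors, so that $P<\infty$ adjacent pairs have different colors. Then*
$$\sum_{\ell=1,2,4,\dots}\ \frac1\ell\sum_{Q\in\mathcal Q_\ell}\tau(7Q)=O(P).$$

*Proof.* Extend the coloring to $\mathbb R^d$ by giving $v+[0,1)^d$ the color of $v$, and regard lattice cubes as unions of these unit cubes. Choose $a=a(d)$ with $(1+7\sqrt d/a)^d<6/5$. Let $U_\ell$ be the set of points $x\in\mathbb R^d$ whose own color fills less than $2/5$ of the Euclidean ball of radius $a\ell$ around $x$.

The points of $7Q\setminus U_\ell$ have at most two colors. Indeed, three such points with distinct colors would give three disjoint sets, each with at least $2/5$ of the volume of a ball of radius $a\ell$. All three would lie in one ball of radius $(a+7\sqrt d)\ell$, contrary to the choice of $a$. Thus $\tau(7Q)\le\mathrm{vol}(U_\ell\cap7Q)$, and
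$$\sum_{Q\in\mathcal Q_\ell}\tau(7Q)\le7^d\,\mathrm{vol}(U_\ell).$$

For a unit vector $\omega$, let $g(x,\omega)$ be the length of the maximal monochromatic segment through $x$ parallel to $\omega$. Let $x\in U_\ell$, and choose $y$ uniformly from the ball of radius $a\ell$ around the origin. With probability at least $1/5$, both $x+y$ and $x-y$ differ in color from $x$. Consequently, for uniformly random $\omega$,
$$\mathrm{vol}(U_\ell)\le5\,\mathbb E_\omega\,\mathrm{vol}\{x:g(x,\omega)\le2a\ell\}.$$

Fix $\omega$, and compute the volume on the right by integrating over lines parallel to $\omega$. After we divide by $\ell$ and sum over powers of two, a maximal segment of length $0<\gamma<\infty$ contributes
$$\sum_{\ell\ge\gamma/(2a)}\frac\gamma\ell\le4a.$$
On almost every line, the number of such segments is at most the number of crossings of unit facets that separate different colors. There are $P$ such facets, and each projects to area at most one. Hence $\sum_\ell\mathrm{vol}(U_\ell)/\ell\le20aP$. ∎

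### 3.2 Making a collection of cuts agree

Let $h\le L$ be a large integer. Divide each side of $V$ into intervals with lengths in $[h,2h)$, and call the resulting boxes *cells*. For a cell $D$, let $D^+$ be the box of nodes within distance $h$ of $D$.

A family of sets *agrees on* a hyperedge $e$ if all members that cut $e$ induce the same unordered bipartition of $e$.

**Lemma 3.** *Let $(A_i)_{i\in I}$ be at most $M$ sets that are feasible in $D^+$, each with $\mathrm{cut}_{\mathcal H}(A_i;D^+)\le Mh^{d-1}$. There are sets $A_i'$, feasible in $D^+$, and a set $\mathcal X$ of $O(M^2h^{d-1}/\log h)$ exceptional hyperedges inside $D^+$, such that:*

1. *Only $O(M^2h^d/\log h)$ nodes change membership in any of the sets, and they all lie within distance $h/2$ of $D$.*
2. *$\mathrm{cut}_{\mathcal H}(A_i';D^+)\le\mathrm{cut}_{\mathcal H}(A_i;D^+)+K|\mathcal X|$ for every $i$.*
3. *The family $(A_i')$ agrees on every non-exceptional hyperedge that meets $D$ or contains a changed node.*

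*Proof.* We may assume $I\ne\emptyset$. Color each $v\in D^+$ by its membership vector $\chi(v)\in\{0,1\}^I$, and give all other lattice points the color $\mathbf 0$. Within $D^+$, source terminals have color $\mathbf 1$ and sink terminals have color $\mathbf 0$. By (2), $O(M^2h^{d-1})$ adjacent pairs have different colors.

There are $\Omega(\log h)$ powers of two in $[R,h/12]$. By Lemma 2, one of them, $\ell$, satisfies
$$\sum_{Q\in\mathcal Q_\ell}\tau(7Q)=O\big(\ell M^2h^{d-1}/\log h\big).\tag{5}$$
From now on, consider only cubes $Q\in\mathcal Q_\ell$ at distance at most $2\ell$ from $D$. All points of $7Q$ are then within distance $6\ell\le h/2$ of $D$.

**Choosing two colors for each cube.** Let the *palette* of $Q$ consist of the two most frequent colors in $7Q$. If only one color occurs, add any second vector.

We make one exception. Suppose that $5Q$ contains a terminal whose color is missing from this palette. By solidity, $7Q$ contains a cube of side $\ell$ filled with terminals of that color, so $\tau(7Q)\ge\ell^d$. In this case we use the palette $\{\mathbf 0,\mathbf 1\}$ instead.

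Call a node of $5Q\cap V$ *stray for $Q$* if its color is not in the palette of $Q$. In either case no terminal is stray, and $Q$ has at most $5^d\tau(7Q)$ stray nodes.

**Choosing the seams.** Translate all the cubes by a common random vector $z\in\{0,\dots,\ell-1\}^d$. The translated cubes cover every hyperedge that meets $D$. Also, every hyperedge that meets $Q+z$ lies in $5Q$.

Declare $e$ exceptional if, for some $Q$, it meets $Q+z$, is not contained in $Q+z$, and contains a node that is stray for $Q$. A fixed hyperedge is divided by the translated grid with probability at most $dR/\ell$. By (5), the expected number of exceptional hyperedges is $O(M^2h^{d-1}/\log h)$. Fix $z$ attaining this bound.

**Following the cheapest cut.** Let $\{\alpha,\beta\}$ be the palette of $Q$, and put $Q'=(Q+z)\cap V$. The set $J=\{i:\alpha_i\ne\beta_i\}$ is nonempty. Choose $j\in J$ minimizing $\mathrm{cut}_{\mathcal H}(A_j;Q')$. Recolor each $v\in Q'$ with whichever of $\alpha,\beta$ has $j$th coordinate $\chi_j(v)$. Doing this in every cube defines the membership vectors of the sets $A_i'$.

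A node of $Q'$ changes color only if it is stray for $Q$. This proves feasibility and, by (5), the first claim.

If $i\notin J$, then $A_i'$ contains all or none of $Q'$. If $i\in J$, then $A_i'\cap Q'$ is either $A_j\cap Q'$ or its complement in $Q'$. By symmetry of the splitting functions and the choice of $j$, in both cases
$$\mathrm{cut}_{\mathcal H}(A_i';Q')\le\mathrm{cut}_{\mathcal H}(A_i;Q').$$
A non-exceptional hyperedge that is contained in no translated cube has no changed node. This proves the second claim.

Finally, let $e$ be a non-exceptional hyperedge that meets some $Q+z$. Either it was recolored entirely from the palette of $Q$, or it is unchanged and has no node that is stray for $Q$. In both cases it now has at most two colors. Every $A_i'$ that cuts $e$ must separate these two color classes, which proves the third claim. ∎

### 3.3 Constructing the graph

Let $m\ge5$ be an integer. We will choose $m$ in terms of $\varepsilon$, and then $h$ in terms of $m$. Set
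$$L=4m^2h,\qquad\lambda=\frac{dR\kappa\hat K}{mh}.$$

A *window* is a box made of cells, with at most $2m^2$ cells along each axis. The *core* $Y^\circ$ of a window $Y$ consists of those $v\in Y$ for which every node within distance $4h$ of $v$ belongs to $Y$. Since $D^+$ has diameter less than $4h$,
$$D^+\cap Y^\circ\ne\emptyset\quad\Longrightarrow\quad D^+\subseteq Y.\tag{6}$$

For every window $Y$ and every union $Z$ of cells of $Y$, define
$$F(Y,Z)=\min_{A\text{ feasible in }Y}\ \big(\mathrm{cut}_{\mathcal H}(A;Y)+\lambda|A\triangle Z|\big).\tag{7}$$
Thus $Z$ is a coarse picture of a cut, and $F(Y,Z)$ is the cost of its best realization.

**Lemma 4.** *If $h$ is large enough in terms of $m$, then with $O_{m,h}(n)$ operations one can construct a path projection $G$ and sets $A_{Y,Z}$, feasible in $Y$, such that for all $Y$ and $Z$,*
$$\mathrm{cut}_G(A_{Y,Z};Y^\circ)+\lambda|A_{Y,Z}\triangle Z|\le F(Y,Z)+O_m\big(h^{d-1}/\log h\big).$$

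*Proof.* Initially let $A_{Y,Z}$ be a minimizer in (7). These sets form the *library*.

Every axis-parallel line meets $S_0$ in intervals of length at least $h$. Hence $\mathrm{per}(S_0;Y)=O_m(h^{d-1})$. Taking $A=S_0\cap Y$ in (7) shows that $F(Y,Z)=O_m(h^{d-1})$. We can therefore choose $M$, independent of $h$, with two properties. Each cell lies in the windows of at most $M$ library sets, and each library set initially costs at most $Mh^{d-1}/2$ in its window.

Process the cells one at a time. At cell $D$, call a library set *active* if its window contains $D^+$. Apply Lemma 3 to the restrictions of the active sets to $D^+$, and update these sets accordingly. Every hyperedge with a changed node lies in $D^+$, so the lemma also bounds the increase in cost on the whole window.

A library set is active in at most $(2m^2)^d$ steps. For large $h$, induction shows that its cost stays below $Mh^{d-1}$, so Lemma 3 applies throughout. In total, its cost rises by $O_m(h^{d-1}/\log h)$ and it changes on $O_m(h^d/\log h)$ nodes. At the end, therefore,
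$$\mathrm{cut}_{\mathcal H}(A_{Y,Z};Y)+\lambda|A_{Y,Z}\triangle Z|\le F(Y,Z)+O_m\big(h^{d-1}/\log h\big).\tag{8}$$

Let $e$ be a hyperedge that was never exceptional. Consider the last step in which $e$ met the current cell or contained a changed node. By (6), all library sets with $e\subseteq Y^\circ$ were active in that step. They agreed on $e$ after it, and no later step changed them on $e$. If any of these sets cuts $e$, make their common bipartition the favored split of $e$. Choose all other favored splits arbitrarily. This defines $G$.

For each library set, $\hat{\mathbf w}_e$ and $\mathbf w_e$ now charge the same amount on every never-exceptional hyperedge in its core. By (6), only $O_m(1)$ steps can produce exceptional hyperedges in that core. There are thus $O_m(h^{d-1}/\log h)$ of them, each costing at most $\hat K$. Together with (8), this gives the claimed inequality.

There are $O_m(n)$ library sets and at most $n$ steps. Each minimization and each step can be carried out by exhaustive search on a region of size $O_{m,h}(1)$. ∎

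### 3.4 Moving an arbitrary cut

*Proof of Theorem 1.* Let $G$ be the graph from Lemma 4. Fix a feasible set $S$, and put $c=\mathrm{cut}_{\mathcal H}(S)$.

**The coarse picture.** Let $Z$ be the union of the cells in which $S$ contains more than half of the nodes. Applying (3) in each cell gives
$$|S\triangle Z|=O(hc).\tag{9}$$
Call two cells that share a facet a *boundary pair* if exactly one of them lies in $Z$. Their union contains at least $h^d/2$ nodes on each side of $S$. By (3), it contains $\Omega(h^{d-1})$ separated adjacent pairs. There are consequently $O(c/h^{d-1})$ boundary pairs.

**Blocks.** Number the cell intervals along each axis, and measure distances between cells in these indices, calling the units *steps*. For an offset $o\in\{0,\dots,m^2-1\}$, divide each axis just before the intervals whose indices are congruent to $o$ modulo $m^2$. This partitions $V$ into *blocks*.

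For a block $B$, let $Y_B$ be the union of the cells within $2m$ steps of $B$, and let $Z_B=Z\cap Y_B$. Since $m^2+4m\le2m^2$, the box $Y_B$ is a window.

A cell lies in at most $3^d$ of these windows. It lies in more than one for only $O(m)$ of the $m^2$ offsets. We can thus fix an offset for which
$$\sum_B\mathrm{cut}_{\mathcal H}(S;Y_B)\le(1+O(1/m))\,c.$$
Using $S\cap Y_B$ as a candidate in (7), and then applying (9), we obtain
$$\sum_BF(Y_B,Z_B)\le(1+O(1/m))\,c+3^d\lambda|S\triangle Z|\le(1+O(1/m))\,c.\tag{10}$$

**Selecting library sets.** Call $B$ *idle* if the cells within $3m$ steps of it are all inside $Z$ or all outside $Z$. For an idle block, put $A_B=Z_B$, which is either $\emptyset$ or $Y_B$.

This set is feasible in $Y_B$. Indeed, any terminal in $Y_B$ lies in a cube of side $4h$ filled with terminals of the same kind. That cube contains an entire cell, which is within $2m+4\le3m$ steps of $B$. This cell lies in $Z$ if the terminal belongs to $S_0$, and outside $Z$ if it belongs to $T_0$.

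For every other block, put $A_B=A_{Y_B,Z_B}$. Each such block has a boundary pair within $3m$ steps, and each boundary pair is this close to $O(1)$ blocks. So there are $O(c/h^{d-1})$ non-idle blocks. Idle blocks contribute zero to the following sum, and Lemma 4 and (10) give
$$\sum_B\Big(\mathrm{cut}_G(A_B;Y_B^\circ)+\lambda|A_B\triangle Z_B|\Big)\le\big(1+O(1/m)+O_m(1/\log h)\big)\,c.\tag{11}$$

**Joining the pieces.** Choose $z$ uniformly from $\{0,\dots,mh-1\}^d$. On each axis $i$, move the divisions between blocks by $z_i$. This gives a new partition of $V$ into possibly empty boxes $B_z$. Define
$$S'=\bigcup_B\,(A_B\cap B_z).$$
Every hyperedge that meets $B_z$ lies within distance $mh+R$ of $B$. It is contained in $Y_B^\circ$, because $mh+R+4h\le2mh$. In particular $B_z\subseteq Y_B$, and $S'$ is feasible.

Call $e$ *sensitive* if some block $B$ has $e\subseteq Y_B^\circ$ and $A_B\cap e\ne Z\cap e$. This notion does not depend on $z$, and there are at most $\kappa\sum_B|A_B\triangle Z_B|$ sensitive hyperedges.

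If $e$ is not sensitive, or if it lies in a single $B_z$, then $S'\cap e=A_B\cap e$ for some block with $e\subseteq Y_B^\circ$. Its cost is then included in $\mathrm{cut}_G(A_B;Y_B^\circ)$. A sensitive hyperedge meets more than one $B_z$ with probability at most $dR/(mh)$, and it costs at most $\hat K$. By the definition of $\lambda$, the expectation of $\mathrm{cut}_G(S')$ is at most the left side of (11).

Choose $m=\Theta(1/\varepsilon)$ so that the first error term in (11) is at most $\varepsilon/2$. Then choose $h$ so that the second is too. Some $z$ gives $\mathrm{cut}_G(S')\le(1+\varepsilon)c$.

Finally, let $v\in B_z$. Every cell within $3m$ steps of $B$ lies within distance $2m^2h+7mh\le L$ of $v$. If all nodes within distance $L$ of $v$ are on the same side of $S$, then $B$ is idle, and $v$ stays on that side in $S'$. ∎

The proof allows $M$ and $\log h$ to be exponential in a polynomial of $1/\varepsilon$. Thus $L$ is doubly exponential, and the constant in the running time is triply exponential.

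## 4 Approximating Non-submodular Cuts on Lattices

The first consequence is an approximation scheme that follows the same plan as the envelope method: project once, then solve one graph cut problem.

**Corollary 5.** *Fix $d,R,K$ and $\varepsilon\in(0,1)$. A $(1+\varepsilon)$-approximate minimum $s$-$t$ cut in a lattice hypergraph can be found with $O_\varepsilon(n)$ operations and one maximum flow on a graph of size $O(n)$, in either of these cases:*

1. *$S_0$ and $T_0$ are nonempty and $L$-solid, with $L$ as in Theorem 1.*
2. *$V$ is a cube, and $S_0$ and $T_0$ are two opposite faces.*

*Proof.* In the first case, solidity implies that all sides of $V$ are at least $L$. Construct $G$, and let $\hat S$ be a minimum feasible cut of $G$. Apply Theorem 1(b) to an optimal cut $S$ of $\mathcal H$. Then
$$\mathrm{cut}_{\mathcal H}(\hat S)\le\mathrm{cut}_G(\hat S)\le\mathrm{cut}_G(S')\le(1+\varepsilon)\,\mathrm{cut}_{\mathcal H}(S).$$

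In the second case, use exhaustive search if the side of $V$ is less than $L$. Otherwise attach $L$ further layers of terminals behind each of the two faces, using ordinary edges of weight one. No feasible set cuts a new edge, and the first case applies. ∎

All edge weights of $G$ are at least one, so rounding them up to multiples of $\varepsilon$ loses only another factor $1+\varepsilon$. Maximum flow with polynomially bounded integer capacities can be computed in almost-linear time with high probability (Chen et al. 2022). The scheme therefore runs in time $O_\varepsilon(n^{1+o(1)})$.

We can also construct the graph before the terminals are known. Let $\mathrm{OPT}_{\mathcal H}(X,X')$ and $\mathrm{OPT}_G(X,X')$ denote minimum cut values between two sets. Let $X^L$ be the set of nodes within distance $L$ of $X$.

**Corollary 6.** *Apply Theorem 1 with $S_0=T_0=\emptyset$. For all $X,X'\subseteq V$ such that $X^L$ and $X'^L$ are disjoint, the resulting graph satisfies*
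$$\mathrm{OPT}_{\mathcal H}(X,X')\le\mathrm{OPT}_G(X,X')\le(1+\varepsilon)\,\mathrm{OPT}_{\mathcal H}(X^L,X'^L).$$

*Proof.* The first inequality follows from Theorem 1(a). For the second, apply part (b) to an optimal cut between $X^L$ and $X'^L$. No node of $X\cup X'$ changes sides. ∎

## 5 Hardness and Limits of Projection

Throughout this section, $\mathbf w$ is a fixed positive non-submodular vector for $r$-node hyperedges, scaled so that its least nonzero penalty is one. We fix an index $i$ satisfying (1). Our instances contain only ordinary weighted edges and $r$-node hyperedges with penalties proportional to $\mathbf w$.

### 5.1 Exact solution is NP-hard

**Theorem 7.** *There are constants $R,K$, depending only on $\mathbf w$, for which finding a minimum cut between opposite faces of a three-dimensional lattice cube is NP-hard.*

*Proof.* Maximum independent set is NP-hard on planar graphs of maximum degree three (Garey and Johnson 1977). Such a graph can be drawn in polynomial time on a grid of polynomial size, with edges represented by internally disjoint grid paths (Valiant 1981).

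Scale the drawing by three. Subdivide each edge at its interior grid points, omitting one if needed to make the number of subdivisions even. Every two subdivisions of an edge increase the independence number by exactly one. After scaling by two again, we have a graph $\Gamma$ whose vertices are pairwise non-adjacent lattice points and whose edges have length at most four.

Place $\Gamma$ in the middle horizontal layer $k$ of a sufficiently large cube, and call its vertices *variables*. The bottom face is the source and the top face is the sink. For each edge $xy$ of $\Gamma$, add a hyperedge with penalties $\mathbf w$. It consists of $x$, $y$, the $i-1$ nodes directly below $x$, and the $r-i-1$ nodes directly above $x$.

Add all lattice edges as well. An edge is *light* if it meets a variable or joins layers $k$ and $k+1$. Light edges have weight one, except for the vertical edges at variables, whose weights are chosen below independently of $K$. All other lattice edges are *heavy* and have weight $K$.

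The intended side of a non-variable node is the source side in layers up to $k$, and the sink side above them. Each such node has a vertical heavy path to its intended face. Thus every vertical line with a misplaced node contains a cut heavy edge. Moving all misplaced nodes to their intended sides leaves no heavy edge cut, and saves at least $K$ for each such line. It adds at most a constant per line, independent of $K$, on the other hyperedges. For large $K$, we may therefore assume that no node is misplaced.

Write $x=1$ when variable $x$ is on the source side, and $x=0$ otherwise. The hyperedge for $xy$ costs
$$w_{i-1}+(w_i-w_{i-1})(x+y)+b\,xy,\qquad b=w_{i-1}+w_{i+1}-2w_i>0.$$
Light edges contribute only constant and linear terms. Choose bounded weights, each at least one, for the two vertical edges at $x$ so that the total linear coefficient of $x$ is $-b/2$. Up to a known constant, the cost is then
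$$b\Big(\sum_{xy\in E(\Gamma)}xy-\frac12\sum_xx\Big).$$
If both ends of an edge equal one, setting either to zero lowers this expression. Its minimum is therefore $-b/2$ times the independence number of $\Gamma$. ∎

### 5.2 Thin terminal sets

Without solidity, Theorem 1 fails even if we replace graphs by arbitrary submodular functions and allow unlimited computation.

**Theorem 8.** *Let $d=2$, $R=r-1$ and $K=\lceil\max_jw_j\rceil$. For every $L$ there is a lattice hypergraph, with all sides at least $L$ and with terminals confined to $r-2$ rows, that has the following property. If a submodular function $f$ satisfies (a) and (b) of Theorem 1 in place of $\mathrm{cut}_G$, then*
$$1+\varepsilon\ge\frac{w_{i-1}+w_{i+1}}{2w_i}.$$
*For $r=4$, the right side equals $\rho(\mathbf w)$.*

*Proof.* Take $L$ columns. From top to bottom, the rows form a region $X$ of height $L+1$, a strip of height $r-2$, and a region $X'$ of height $L+1$. Put $i-1$ rows of the strip in $S_0$ and the others in $T_0$. In each column, add a hyperedge with penalties $\mathbf w$ on the strip nodes and the two nodes next to the strip. Join every adjacent pair not covered by these hyperedges by an edge of weight $K$.

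The feasible sets $X\cup S_0$ and $X'\cup S_0$ each cost $Lw_i$. Let $A$ and $A'$ be their replacements from (b). The top and bottom rows do not change sides. Thus $A\cup A'$ contains both rows, and $A\cap A'$ avoids both.

In each column, $A\cup A'$ either cuts a vertical edge of weight $K$ or contains both nodes next to the strip. It therefore pays at least $w_{i+1}$ per column. Likewise, $A\cap A'$ pays at least $w_{i-1}$ per column. By (a), submodularity and (b),
$$L(w_{i-1}+w_{i+1})\le f(A\cup A')+f(A\cap A')\le f(A)+f(A')\le2(1+\varepsilon)Lw_i.$$

For $r=4$, the resulting ratio is $w_2/(2w_1)$ when $w_2>2w_1$, and $w_1/w_2$ when $w_2<w_1$. In both cases it is $\rho(\mathbf w)$. ∎

### 5.3 Unbounded penalty ratios

**Theorem 9.** *Suppose that the opposite-face problem with $d=3$, $R=r-1$ and arbitrary positive scalar weights has a polynomial-time $\alpha$-approximation. Then, for every $\delta>0$, the weighted $s$-$t$ cut problem with vector $\mathbf w$ has a polynomial-time $(1+\delta)\alpha$-approximation on all $r$-uniform hypergraphs.*

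*Proof.* Discard hyperedges of weight zero. We may assume that $s$ and $t$ are connected. The optimum then lies between the least nonzero weighted penalty $\mu$ and the sum $\Lambda$ of the largest weighted penalties of the hyperedges.

Number the nodes starting from one. Also number the node–hyperedge incidences starting from one, so that those of each hyperedge are consecutive. In a sufficiently large cube $\{0,\dots,N-1\}^3$, represent node $v$ by the line $\{(x,v,1)\}$ and incidence $j$ by the line $\{(j,y,2)\}$.

Put heavy edges along these lines. Add a heavy edge between $(j,v,1)$ and $(j,v,2)$ whenever incidence $j$ involves $v$. Connect $(0,s,1)$ to the bottom face and $(0,t,1)$ to the top face by vertical heavy paths. Place each original hyperedge, with its weight, on the nodes $(j,0,2)$ of its incidences.

Give each heavy edge a weight greater than $(1+\delta)\alpha\Lambda$. Give all remaining lattice edges positive weights that sum to at most $\delta\mu$. Every original cut extends to the cube at an additional cost of at most $\delta\mu$. An $\alpha$-approximate cut of the cube therefore cuts no heavy edge, and it defines an original cut of no greater cost. ∎

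Adriaens et al. (2024) proved, assuming the Unique Games Conjecture, that the weighted 4-uniform problem is NP-hard to approximate within any constant factor below $\rho(\mathbf w)$. By Theorem 9, the same holds on three-dimensional lattices when the penalty ratio is unrestricted.

## 6 Conclusion

The concave envelope is the best way to project a cardinality-based hyperedge in isolation. On lattices with bounded penalty ratio and solid terminals, nearly all of its loss disappears when each projection is chosen according to its surroundings. The result can even be an undirected graph on the original nodes.

Our bound on the distance that a cut must move is doubly exponential, and we do not know whether a polynomial in $1/\varepsilon$ suffices. It would also be useful to identify other classes of hypergraphs with an analogue of Lemma 2. Finally, Theorem 8 rules out a single good projection for thin terminal sets, but it does not rule out approximation schemes that use other methods.
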